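# A short convergence proof for the replicator iteration under the second order sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper concerns the replicator iteration for maximizing a homogeneous polynomial of degree $d\ge 2$ with positive coefficients over the unit simplex. Ahmed and Still proved that a KKT point satisfying the second order sufficient condition is the limit of every trajectory that accumulates at it. Under strict complementarity they also showed that it is an isolated, locally attracting fixed point. We derive both statements from one inequality for the relative entropy. The proof is self-contained and needs neither the Baum–Eagon inequality nor strict complementarity. The same inequality gives rates of convergence to such a point.

**Keywords** Optimization over the simplex · Homogeneous polynomials · Replicator transformation · Relative entropy · Local convergence

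**Mathematics Subject Classification** 90C26 · 91A22

## 1 Introduction

This paper examines the local behavior of the replicator iteration, a multiplicative method for the problem $P$ of maximizing a homogeneous polynomial $f$ of degree $d\ge2$ over the unit simplex. We assume that $f$ has positive coefficients. The iteration appears, e.g., in population genetics [8, 9], statistical estimation [4] and hypergraph clustering [11].

For $d=2$ every trajectory converges (see [8, 9]), and rates are given in [9]. For general $d$, Ahmed and Still [2, Theorem 3] proved a convergence theorem for KKT points $\bar x$ that satisfy the second order sufficient condition (SSOC). They use $f$ as a Lyapunov function, as do Baum and Sell [5] and Rota Bulò and Pelillo [11] in their studies of local maximizers. The proof in [2] relies on four earlier results:

- the Baum–Eagon inequality [4], including its equality case;
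- the fact that limit points of the iteration are fixed points [8];
- the quadratic growth condition for $f$ at $\bar x$ (cf. [1]);
- the isolation of $\bar x$ among the KKT points (cf. [1]).

It then confines the iterates by a system of nested neighborhoods, and it uses strict complementarity to show that nearby fixed points are KKT points.

Our aim is a proof that needs none of these steps. We show that under SSOC the relative entropy $D$ with respect to $\bar x$ and the replicator transformation $y$ satisfy, with some $c>0$,
$$D(y(x))\le D(x)-c\,\|x-\bar x\|^2\qquad\text{for all feasible } x \text{ near } \bar x .$$
This takes one sum of squares and one Taylor expansion. Summing along a trajectory then gives all of [2, Theorem 3], with strict complementarity removed from its assumptions.

The choice of $D$ is classical. It is equivalent to the Lyapunov function of Hofbauer, Schuster and Sigmund [7] for the replicator differential equation. In discrete time it enters the convergence proofs for $d=2$ in [8, 9]. It is also considered by Harper [6] for interior evolutionarily stable states, and by Avramopoulos [3] for nonlinear games with suitably chosen step sizes. In our setting the step is prescribed, so we must show that it does not overshoot. This is done in Lemma 1, which is closely related to Passman's results [10] on the nonnegativity of the eigenvalues of the Jacobian of $y$. Our contribution is to combine these ideas into a direct proof for every degree, including boundary points without strict complementarity.

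Section 2 fixes the notation. In Sect. 3.1 we prove the entropy inequality, and in Sect. 3.2 we deduce the convergence theorem. Section 3.3 treats the speed of convergence, and Sect. 4 concludes.

## 2 Preliminaries

Let $n,d\ge2$, let $N=\{1,\dots,n\}$, and let $e\in\mathbb R^n$ be the all-one vector. The norm $\|\cdot\|$ is Euclidean. We consider
$$P:\quad \max\ f(x)=\sum_{i_1,\dots,i_d=1}^n a_{i_1,\dots,i_d}\,x_{i_1}\cdots x_{i_d}\quad\text{s.t.}\quad x\in\Delta_n:=\{x\in\mathbb R^n\mid e^Tx=1,\ x\ge0\}.$$
As in [2], the tensor $A=(a_{i_1,\dots,i_d})$ is always symmetric with positive entries. The replicator transformation $y$ is given by
$$y_i(x)=x_i\,r_i(x),\quad i\in N,\qquad\text{where}\quad r(x):=\frac{\nabla f(x)}{d\,f(x)} .$$
The vector $r(x)$ is smooth and positive on a neighborhood of $\Delta_n$, and Euler's identity gives $x^Tr(x)=1$. So $y$ maps $\Delta_n$ into itself and preserves supports. The replicator iteration is
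$$x^{(0)}\in\Delta_n,\qquad x^{(k+1)}=y(x^{(k)}),\quad k=0,1,\dots \tag{1}$$

A point $\bar x\in\Delta_n$ is a KKT point of $P$ if, for some $\lambda\in\mathbb R$ and $0\le\mu\in\mathbb R^n$,
$$\nabla f(\bar x)=\lambda e-\mu,\qquad \mu_i=0\ \text{ for all } i\in S:=\{i\in N\mid \bar x_i>0\}.$$
Strict complementarity (SC) means that $\mu_i>0$ for all $i\notin S$. The cones of feasible and of critical directions at $\bar x$ are
$$T=\{s\in\mathbb R^n\mid e^Ts=0,\ s_i\ge0 \text{ for } i\notin S\},\qquad C=\{s\in T\mid \mu^Ts=0\}.$$
Note that $\mu^Ts\ge0$ on $T$ and $\nabla f(\bar x)^Ts=0$ on $C$. With $H:=\nabla^2f(\bar x)$, the second order sufficient condition reads
$$(\mathrm{SSOC}):\qquad s^THs<0\quad\text{for all } 0\ne s\in C .$$

**Remark 1** The cone $C$ is the standard one. In [2] the constraint $s_i\ge0$ is printed for all $i$ with $\mu_i=0$, including $i\in S$. This is evidently a misprint. It would reduce the cone to $\{0\}$, so that even the repelling fixed point in [2, Example 1] would satisfy SSOC.

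Euler's identity yields $\lambda=d\,f(\bar x)>0$. Dividing $A$ by $\lambda$ affects neither $y$ nor the conditions above. At a given KKT point we therefore assume
$$d\,f(\bar x)=1,\qquad\text{and thus}\qquad r(\bar x)=\nabla f(\bar x)=e-\mu . \tag{2}$$
In particular $r_i(\bar x)=1$ for $i\in S$, so that $y(\bar x)=\bar x$.

Finally, the relative entropy with respect to $\bar x$ is
$$D(x)=\sum_{i\in S}\bar x_i\ln\frac{\bar x_i}{x_i},\qquad x\in\Delta_n,$$
with $D(x)=\infty$ if $x_i=0$ for some $i\in S$. It is continuous near $\bar x$, and $D(\bar x)=0$. From $\ln t\le2(\sqrt t-1)$ we get the familiar bound
$$D(x)\ \ge\ 2-2\sum_{i\in N}\sqrt{\bar x_ix_i}\ =\ \sum_{i\in N}\big(\sqrt{x_i}-\sqrt{\bar x_i}\big)^2\ \ge\ \tfrac14\|x-\bar x\|^2 . \tag{3}$$

## 3 Local analysis based on the relative entropy

### 3.1 An entropy inequality for the transformation $y(x)$

We begin with a bound on the Hessian that comes from the positivity of $A$.

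**Lemma 1** *Let $\bar x$ be a KKT point satisfying SSOC, normalized by (2). Then*
$$\sum_{i\in S}\bar x_i\,(Hs)_i^2\ \le\ -s^THs\qquad\text{for all } s\in C .$$

*Proof* Put $v=Hs$ and $w_i=\bar x_iv_i$, $i\in N$. The left-hand side is then $\beta:=w^THs$. The vector $w$ vanishes outside $S$, and Euler's identity for $\nabla f$ gives
$$e^Tw=\bar x^THs=(d-1)\nabla f(\bar x)^Ts=0 .$$
Hence $s+w\in C$, and SSOC implies
$$0\ \ge\ (s+w)^TH(s+w)\ =\ s^THs+\beta+(\beta+w^THw).$$
The claim follows because the last bracket is a sum of squares:
$$\beta+w^THw=\sum_{i_1,\dots,i_d=1}^n a_{i_1,\dots,i_d}\,\bar x_{i_1}\cdots\bar x_{i_d}\,(v_{i_1}+\dots+v_{i_d})^2\ \ge\ 0 .$$
To check this identity, expand the square. The $d$ pure terms contribute $\sum_i\bar x_i\frac{\partial f}{\partial x_i}(\bar x)\,v_i^2$, which equals $\beta$ by (2). The $d(d-1)$ mixed terms contribute $\sum_{i,j}\bar x_i\bar x_jH_{ij}v_iv_j=w^THw$. $\square$

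**Lemma 2** (Entropy inequality) *Let $\bar x$ be a KKT point satisfying SSOC, normalized by (2). Then there are $c,\varepsilon>0$ such that for all $x\in\Delta_n$ with $\|x-\bar x\|<\varepsilon$ the value $D(x)$ is finite and*
$$D(x)-D(y(x))\ \ge\ \tfrac12\mu^Tx+c\,\|x-\bar x\|^2 . \tag{4}$$

*Proof* Let $x\in\Delta_n$ be so close to $\bar x$ that $x_i>0$ for $i\in S$. Put $s=x-\bar x\in T$, so that $\mu^Ts=\mu^Tx$. By (2) and the quotient rule,
$$r(x)=e-\mu+Js+O(\|s\|^2),\qquad\text{where}\quad J=H-d\,\nabla f(\bar x)\nabla f(\bar x)^T .$$
Thus $r_i(x)-1=(Js)_i+O(\|s\|^2)$ for $i\in S$. Moreover, $x^Tr(x)=1$ gives
$$\sum_{i\in S}\bar x_i\,(r_i(x)-1)=-s^Tr(x)=\mu^Ts-s^TJs+O(\|s\|^3).$$
Using $\ln(1+t)=t-\frac12t^2+O(|t|^3)$ we obtain
$$D(x)-D(y(x))=\sum_{i\in S}\bar x_i\ln r_i(x)=\mu^Ts+Q(s)+O(\|s\|^3), \tag{5}$$
with the quadratic form
$$Q(s)=-s^TJs-\tfrac12\sum_{i\in S}\bar x_i\,(Js)_i^2 .$$

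For $0\ne u\in C$ we have $Ju=Hu$, so Lemma 1 and SSOC yield $Q(u)\ge-\frac12u^THu>0$. For $u\in T\setminus C$ we have $\mu^Tu>0$. Hence the continuous function $\max\{Q(u),\mu^Tu\}$ has a positive minimum $2c$ on the compact set of unit vectors in $T$. This means that
$$Q(s)\ge2c\|s\|^2\qquad\text{or}\qquad \mu^Ts\ge2c\|s\| .$$
Accordingly, by (5), the quantity $D(x)-D(y(x))-\frac12\mu^Ts$ is at least $2c\|s\|^2-O(\|s\|^3)$ or at least $c\|s\|-O(\|s\|^2)$. Both bounds are at least $c\|s\|^2$ for small $\|s\|$. $\square$

### 3.2 Convergence of the replicator iteration

The following result is [2, Theorem 3], except that part (b) no longer assumes SC.

**Theorem 1** *Let $A$ be a symmetric tensor of order $d\ge2$ with positive entries, and let $\bar x$ be a KKT point of $P$ satisfying SSOC.*

*(a) Every sequence (1) that has $\bar x$ as a limit point converges to $\bar x$.*

*(b) There is a $\delta>0$ such that the sequence (1) converges to $\bar x$ whenever $\|x^{(0)}-\bar x\|<\delta$, and such that $\bar x$ is the only fixed point $x\in\Delta_n$ of $y$ with $\|x-\bar x\|<\delta$.*

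*Proof* Take $c,\varepsilon$ from Lemma 2 and put $U=\{x\in\Delta_n\mid D(x)<\varepsilon^2/4\}$. This is a neighborhood of $\bar x$ in $\Delta_n$. By (3), inequality (4) holds on $U$, and therefore $y(U)\subset U$. If some iterate $x^{(m)}$ lies in $U$, we can thus sum (4) over all $k\ge m$ and find
$$c\sum_{k\ge m}\|x^{(k)}-\bar x\|^2\ \le\ D(x^{(m)})\ <\ \infty .$$
So every sequence (1) that meets $U$ converges to $\bar x$. This proves (a) and the first claim of (b). A fixed point in $U$ generates a constant sequence, and hence it equals $\bar x$. $\square$

### 3.3 Speed of convergence

We call the convergence $x^{(k)}\to\bar x$ linear if $\|x^{(k)}-\bar x\|=O(q^k)$ for some $0<q<1$. The relevant form of strict complementarity is
$$r_i(\bar x)<1\qquad\text{for all } i\in N \text{ with } \bar x_i=0 \text{ and } x_i^{(0)}>0 . \tag{6}$$
Part (a) of the next theorem is the other convergence result of Ahmed and Still [2, Theorem 4]. We include it for completeness, with essentially the argument of [2, 9]. Part (b) shows that under SSOC the rates known from [9] for $d=2$ hold in every degree.

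**Theorem 2** *Let $A$ be a symmetric tensor of order $d\ge2$ with positive entries, and let the sequence (1) converge to $\bar x$.*

*(a) If the convergence is linear, then (6) holds.*

*(b) Let $\bar x$ be a KKT point satisfying SSOC. Then $\|x^{(k)}-\bar x\|=O(1/\sqrt k)$. If in addition (6) holds, the convergence is linear.*

*Proof* (a) Let $\bar x_i=0<x_i^{(0)}$. The sequence $x_i^{(k)}/q^k$ is positive and bounded, and the ratios of its consecutive terms tend to $r_i(\bar x)/q$. Hence $r_i(\bar x)\le q<1$.

(b) Write $D_k=D(x^{(k)})$. We only consider large $k$, for which (4) applies and $x_i^{(k)}\ge\bar x_i/2$, $i\in S$. We may assume $D_k>0$, since otherwise the sequence is eventually constant. The inequality $\ln t\le t-1$ gives
$$D_k\ \le\ \sum_{i\in S}\frac{\bar x_i\,(\bar x_i-x_i^{(k)})}{x_i^{(k)}}\ =\ \sum_{i\notin S}x_i^{(k)}+\sum_{i\in S}\frac{(x_i^{(k)}-\bar x_i)^2}{x_i^{(k)}} . \tag{7}$$
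Thus $D_k=O(\|x^{(k)}-\bar x\|)$, and (4) yields $D_k-D_{k+1}\ge\gamma D_k^2\ge\gamma D_kD_{k+1}$ for some $\gamma>0$. It follows that $1/D_{k+1}\ge1/D_k+\gamma$, so $D_k=O(1/k)$. The first claim now follows from (3).

If (6) holds, then each $i\notin S$ has either $\mu_i>0$ or $x_i^{(k)}=0$ for all $k$. By (7) and (4) there is then a constant $K>1$ with
$$D_k\ \le\ K\big(\tfrac12\mu^Tx^{(k)}+c\,\|x^{(k)}-\bar x\|^2\big)\ \le\ K\,(D_k-D_{k+1}).$$
So $D_{k+1}\le(1-1/K)D_k$, and by (3) the convergence is linear. $\square$

## 4 Conclusion

For a homogeneous polynomial with positive coefficients, each replicator step near a KKT point satisfying SSOC reduces the relative entropy by at least a fixed multiple of the squared distance to that point. This one inequality gives the convergence theorem of Ahmed and Still without strict complementarity, together with rates of convergence. The argument depends on SSOC and does not address the convergence of trajectories none of whose limit points satisfies this condition.
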